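\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\def\RR{\mathbb{R}}
\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\II{\mathbb{I}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\F{\mathbf{F}}
\def\K{\mathbf{K}}
\def\cV{\mathcal{V}}
\def\cD{\mathcal{D}}
\def\g{{\bar g}}
\newcommand{\pf}[1]{\par\noindent\textit{Proof of #1.}}
\newcommand{\done}{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Duality and mixed strategies for the constrained optimal impulse control:\\ a short proof for the discounted model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract.} This paper concerns the impulse control of a deterministic semiflow with a discounted objective and $J$ discounted constraints. Piunovskiy and Zhang proved that the associated programs in measures have no duality gap, and that some optimal strategy is a mixture of $J+1$ deterministic stationary strategies, each uniformly optimal for the Lagrangian cost. We give a short proof of both theorems, using only measurable selection and convexity in $\RR^{J+1}$. The key observation is that the cost vector of a path containing a cycle lies between those of the paths with the cycle deleted and doubled. The proof also removes an assumption on the state space from the theorem on mixtures. An example shows that $J+1$ strategies may be needed.

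\section{Introduction}\label{s1}

This paper concerns a deterministic system which follows a semiflow and can be moved instantaneously by impulses. Both the motion and the impulses generate costs of $J+1$ kinds. One discounted total is to be minimized, while the other $J$ must stay below given levels.

The closest work is that of Piunovskiy and Zhang \cite{PZ25}, whose section of main results contains two theorems. Their Theorem 3 expresses the dual functional through the Bellman function of an unconstrained problem and shows that there is no duality gap. Their Theorem 4, which justifies their solution procedure, provides an optimal mixture of $J+1$ deterministic stationary strategies, all attaining the minimum in the Bellman equation for an optimal Lagrange multiplier. The proof of the latter has four ingredients:
\begin{itemize}
\item[(i)] absence of the relaxation gap, deduced from the theory of constrained Markov decision processes (MDPs) with possibly infinite occupation measures \cite{DHP};
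\item[(ii)] Lagrange duality for a convex program in measures;
\item[(iii)] existence of an optimal $(J+1)$-mixture, which is the main theorem of \cite{PZ24} and rests on compactness of the space of strategic measures and a description of the extreme occupation measures;
\item[(iv)] a modification of the mixed strategies on null sets, which makes them uniformly optimal and is shown to preserve their occupation measures.
\end{itemize}

The purpose of this paper is to prove both theorems without (i)--(iv). Because the motion is deterministic, a sequence of actions determines a single path, and hence a cost vector in $\RR^{J+1}$. Let $\K$ be the set of vectors that dominate a convex combination of these. One separation argument shows that $\K$ contains the point formed by the dual value and the constraint levels. Carath\'eodory's theorem in a supporting hyperplane then yields $J+1$ extreme points of $\K$, each coming from a path. If that path never returns to a state, it already defines a stationary rule. If it does return, its cost vector lies between those of the paths with the first cycle deleted and doubled. By extremality, repeating this cycle forever gives the same cost vector, and this is again a stationary rule. In both cases only countably many states are involved, so the rule can be pasted into any measurable minimizer of the Bellman equation. The absence of the relaxation and duality gaps comes out at the end as a consequence.

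Theorem 4 of \cite{PZ25} also assumes that there is no state from which all costs can be avoided ($\V=\X$ in the notation below). We do not need this. On the other hand, our argument depends on the deterministic motion, and it does not reprove the theorem of \cite{PZ24} for general MDPs.

Let us review the other related literature, including the ideas that we borrow.
\begin{itemize}
\item Obtaining mixtures from the extreme points of a finite-dimensional performance set is the method of Feinberg and Shwartz \cite{FS} for discounted MDPs with countably many states. See \cite{MR} for general payoffs and history-dependent pure strategies.
\item Finite mixtures on general state spaces were obtained in \cite{FR,PZ24,DP} through occupation measures. The recent paper \cite{LJC} treats nonstationary models and mixes deterministic Markov strategies.
\item Our cycle identity can be viewed as a deterministic counterpart of splitting a strategy at a state, see \cite{FR}. Deleting and repeating cycles is also a familiar device for games on graphs, see \cite{EM}.
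\item Integrating the Bellman inequality against a feasible measure is the usual weak duality argument. For linear programs in deterministic control and in impulse control, see \cite{GPS} and \cite{PZ21,P22}, respectively. The realization of a mixture as a strategy goes back to Kuhn \cite{Kuhn}.
\end{itemize}

Sections \ref{s2} and \ref{s3} recall the model of \cite{PZ25} and its MDP form. Section \ref{s4} contains the textbook facts that we quote, two preliminary lemmas, and the convex programs. The theorems are stated in Section \ref{s5} and illustrated in Section \ref{s6}. All lemmas and theorems are proved in Section \ref{s7}.

We use the following notation. Measurable means Borel measurable, $\RR_+:=[0,\infty)$, $0\cdot\infty:=0$, and $\delta_x$ is the Dirac measure. Vectors are compared and integrated coordinatewise, and $\mu(\psi):=\int\psi\,d\mu$. The coordinates of $\RR^{J+1}$ are numbered $0,\dots,J$. For $\g=(g_1,\dots,g_J)\in\RR_+^J$ we put $\lambda_\g:=(1,g_1,\dots,g_J)$. The bounded measurable functions on $\Y$ form the space $\mathbb B(\Y)$, and the finite measures on $\Y$ form the set $\mathcal M^{<\infty}(\Y)$.

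\section{Preliminary model description}\label{s2}

The state space $\X$, with metric $\rho$, and the space of impulses $\A$ are nonempty Borel subsets of Polish spaces. Between impulses, the state follows a measurable semiflow $\phi:\X\times\RR_+\to\X$. An impulse $a$ moves the state from $x$ to $l(x,a)$, where $l:\X\times\A\to\X$ is measurable. Several impulses may occur at the same moment.

For $j=0,\dots,J$, the $j$th cost accrues at the rate $C^g_j(x)$, and an impulse adds $C^I_j(x,a)$ to it. These functions are nonnegative and measurable. The discount rate $\alpha>0$, the initial state $x_0\in\X$ and the constraint levels $d=(d_1,\dots,d_J)\in\RR_+^J$ are fixed.

\section{Reformulation as an MDP}\label{s3}

An action $b=(\theta,a)\in\B:=[0,\infty]\times\A$ means waiting for $\theta$ time units and then applying $a$. For $x\in\X$ and $\theta<\infty$, put
$$\beta(b):=e^{-\alpha\theta},\qquad \tau(x,b):=l(\phi(x,\theta),a),\qquad
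c_j(x,b):=\int_0^\theta e^{-\alpha t}C^g_j(\phi(x,t))\,dt+\beta(b)C^I_j(\phi(x,\theta),a).$$
For $\theta=\infty$, put $\beta(b):=0$ and $\tau(x,b):=x$, and omit the last term of $c_j$. In this case none of these quantities depends on $a$. We write $c=(c_0,\dots,c_J)$; the function $c_j$ is called $\bar C_j$ in \cite{PZ25}.

The induced MDP has the state space $\X_\Delta:=\X\cup\{\Delta\}$, where $\Delta$ is isolated, absorbing and costless. Its transition law is
$$Q(\cdot|x,b):=\beta(b)\delta_{\tau(x,b)}+(1-\beta(b))\delta_\Delta,\qquad x\in\X.$$
A strategy $\pi=\{\pi_i\}_{i\ge1}$ draws the action $B_i$ from a stochastic kernel $\pi_i$, given the history $H_{i-1}=(X_0,B_1,\dots,X_{i-1})$. A deterministic stationary strategy is a measurable mapping $f:\X_\Delta\to\B$, with $B_i=f(X_{i-1})$. Let $\PP^\pi_x$ be the law of the process started from $x$. The occupation measure and the cost vector of $\pi$ are
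$$\mu^\pi_x:=\sum_{i\ge1}\PP^\pi_x\big((X_{i-1},B_i)\in\cdot\,\big),\qquad \cV(x,\pi):=\mu^\pi_x(c)\in[0,\infty]^{J+1},$$
and $\mu^\pi:=\mu^\pi_{x_0}$. The impulse control problem is
\begin{equation}\label{P}
\mbox{Minimize }\ \cV_0(x_0,\pi)\ \mbox{ over }\pi,\quad\mbox{subject to }\ \cV_j(x_0,\pi)\le d_j,\quad j=1,\dots,J.
\end{equation}
We call $\pi$ a mixture of $f^1,\dots,f^n$ with weights $\gamma_k>0$, $\sum_k\gamma_k=1$, if $\PP^\pi_{x_0}=\sum_k\gamma_k\PP^{f^k}_{x_0}$. In that case, $\mu^\pi=\sum_k\gamma_k\mu^{f^k}$.

For a Borel set $\Y\subseteq\X$ and $x\in\Y$, the characteristic equation for a measure $\mu$ on $\Y\times\B$ is
\begin{equation}\label{char}
\mu(\Gamma\times\B)=\delta_x(\Gamma)+\int_{\Y\times\B}Q(\Gamma|y,b)\,\mu(dy\times db)\quad\mbox{for all Borel }\Gamma\subseteq\Y.
\end{equation}
The restriction of $\mu^\pi_x$ to $\X\times\B$ satisfies it with $\Y=\X$: sum the identities $\PP^\pi_x(X_i\in\Gamma)=\EE^\pi_x[Q(\Gamma|X_{i-1},B_i)]$ over $i\ge1$.

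\section{Facts and preliminaries}\label{s4}

The next two propositions are the only results that our proofs quote.

\begin{proposition}[{\cite[Proposition 7.33]{BS}}]\label{sel}
Let $Y$ be metrizable, $Z$ nonempty, compact and metrizable, and $G:Y\times Z\to[0,\infty]$ lower semicontinuous. Then $y\mapsto\min_{z\in Z}G(y,z)$ is lower semicontinuous, and the minimum is attained by a measurable mapping $y\mapsto z(y)$.
\end{proposition}

\begin{proposition}[{\cite[Corollary 11.4.2, Theorems 17.1 and 18.5]{R}}]\label{conv}
\mbox{}
\begin{itemize}
\item[(a)] If $C\subseteq\RR^n$ is nonempty, closed and convex, and $z^*\notin C$, then $\lambda\cdot z^*<\inf_{z\in C}\lambda\cdot z$ for some $\lambda\in\RR^n$.
\item[(b)] In an $n$-dimensional affine space, each point of the convex hull of a set is a convex combination of at most $n+1$ points of that set.
\item[(c)] If a closed convex set $C\subseteq\RR^n$ contains no line, each of its points is a convex combination of extreme points of $C$ plus a vector of the recession cone of $C$. In particular, if $C\subseteq\RR^n_+$, each of its points dominates a convex combination of extreme points of $C$.
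\end{itemize}
\end{proposition}

\subsection{Semicontinuous induced MDP and its paths}

The following two conditions are assumed from now on. They are Definition 2 and Condition 3 of \cite{PZ25}.

\begin{condition}\label{c1}
The induced MDP is semicontinuous: $\B$ is compact, each $c_j$ is lower semicontinuous, and $\int\psi(y)Q(dy|x,b)$ is continuous in $(x,b)$ for every bounded continuous $\psi$ on $\X_\Delta$.
\end{condition}

\begin{condition}\label{c2}
All the functions $C^g_j$ and $C^I_j$ are bounded, and $C^I_0\ge\kappa$ for a constant $\kappa>0$.
\end{condition}

Consequently, $c$ is bounded, and
\begin{equation}\label{kappa}
c_0(x,b)\ge\kappa\beta(b),\qquad (x,b)\in\X\times\B.
\end{equation}

\begin{lemma}\label{weak}
Let $\mu$ satisfy (\ref{char}) and $\mu(c_0)<\infty$. Then $\mu$ is finite, and so is $\mu(c)$. Moreover, $W(x)\le\lambda_\g\cdot\mu(c)$ whenever $\g\in\RR^J_+$ and $W\in\mathbb B(\Y)$ satisfy
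\begin{equation}\label{sub}
W(y)\le\lambda_\g\cdot c(y,b)+\int_\Y W(y')Q(dy'|y,b),\qquad(y,b)\in\Y\times\B.
\end{equation}
\end{lemma}

The action sequences $u=(b_1,b_2,\dots)$ form the compact metrizable space $\U:=\B^\infty$. For $x\in\X$ and $u\in\U$, define the path, its discount factors and its cost vector by
$$y_0:=x,\quad y_i:=\tau(y_{i-1},b_i);\qquad p_0:=1,\quad p_i:=p_{i-1}\beta(b_i);\qquad v(x,u):=\sum_{i\ge1}p_{i-1}c(y_{i-1},b_i).$$
Under the strategy that always uses $b_i$ at step $i$, the state $X_i$ equals $y_i$ with probability $p_i$, and $\Delta$ otherwise. Hence $v(x,u)$ is the cost vector of this strategy. In the same way, $\cV(x,f)=v(x,u)$ if $b_{i+1}=f(y_i)$ whenever $p_i>0$. For each $n$,
\begin{equation}\label{split}
v(x,u)=\sum_{i=1}^np_{i-1}c(y_{i-1},b_i)+p_n\,v\big(y_n,(b_{n+1},b_{n+2},\dots)\big).
\end{equation}

For $\g\in\RR^J_+$, the Bellman function is $W_\g(x):=\inf_\pi\lambda_\g\cdot\cV(x,\pi)$, $x\in\X$. We call an action $b$ \emph{$\g$-conserving at $x$} if $W_\g(x)=\lambda_\g\cdot c(x,b)+\beta(b)W_\g(\tau(x,b))$. The next lemma is standard dynamic programming; we include its short proof.

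\begin{lemma}\label{dp}
Let $\g\in\RR^J_+$.
\begin{itemize}
\item[(a)] Each $v_j$ is lower semicontinuous on $\X\times\U$.
\item[(b)] The function $W_\g$ is bounded, nonnegative and lower semicontinuous, and
\begin{equation}\label{bell}
W_\g(x)=\min_{u\in\U}\lambda_\g\cdot v(x,u)=\min_{b\in\B}\big\{\lambda_\g\cdot c(x,b)+\beta(b)W_\g(\tau(x,b))\big\},\qquad x\in\X.
\end{equation}
If $u$ attains the first minimum, then $b_{i+1}$ is $\g$-conserving at $y_i$ whenever $p_i>0$.
\item[(c)] There is a deterministic stationary strategy $f$ such that $f(x)$ is $\g$-conserving at every $x\in\X$. Each such $f$ is uniformly optimal: $\lambda_\g\cdot\cV(x,f)=W_\g(x)$ for all $x\in\X$.
\end{itemize}
\end{lemma}

Let $\bar1:=(1,\dots,1)$, and define
$$\V:=\{x\in\X:W_{\bar1}(x)>0\},\qquad \V^c:=\X_\Delta\setminus\V.$$
The set $\V$ is open. Fix a strategy $f^*$ as in Lemma \ref{dp}(c) for $\g=\bar1$. If $x\in\X\setminus\V$, then $W_\g(x)\le\max\{1,g_1,\dots,g_J\}W_{\bar1}(x)=0$. A $\g$-conserving action at such an $x$ therefore has $c_0=0$, and so $\theta=\infty$ by (\ref{kappa}). For $\g=\bar1$ it even has $c=0$. Thus, for all $\g\in\RR_+^J$ and $x\in\X\setminus\V$,
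\begin{equation}\label{off}
W_\g(x)=0,\quad c(x,(\infty,a))\equiv0,\quad\mbox{and the $\g$-conserving actions at $x$ are exactly }(\infty,a),\ a\in\A.
\end{equation}
As in \cite{PZ25}, we assume that $x_0\in\V$; otherwise $f^*$ solves (\ref{P}) at no cost.

Let $\F_\g$ be the set of deterministic stationary strategies that are $\g$-conserving on $\V$ and equal to $f^*$ on $\V^c$. By (\ref{off}) and Lemma \ref{dp}(c), this set is nonempty and its members are uniformly optimal. Let $\Pi$ be the set of strategies that are feasible in (\ref{P}), have $\cV_0(x_0,\pi)<\infty$, and use $f^*$ on $\V^c$.

\subsection{Relaxed problem and convex programs}

Let $\cD$ be the set of solutions to (\ref{char}), with $\Y=\V$ and $x=x_0$, for which $\mu(c)$ is finite. The \emph{primal convex program} is
\begin{equation}\label{CP}
\mbox{Minimize }\ \mu(c_0)\ \mbox{ over }\mu\in\cD,\quad\mbox{subject to }\ \mu(c_j)\le d_j,\quad j=1,\dots,J.
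\end{equation}
In the \emph{relaxed problem} of \cite{PZ25}, $\cD$ is replaced by the solutions with a $\sigma$-finite marginal on $\V$. In the \emph{second convex program}, it is replaced by the finite solutions. By Lemma \ref{weak}, $\cD$ is exactly the set of finite solutions, and every other solution has $\mu(c_0)=\infty$. So a measure that solves (\ref{CP}) solves all three programs.

Under $f^*$, the process moves from $\V^c$ to $\Delta$ at no cost. Hence, by (\ref{char}) on $\X$ and Lemma \ref{weak}, every strategy $\pi$ that uses $f^*$ on $\V^c$ and has $\cV_0(x_0,\pi)<\infty$ satisfies
\begin{equation}\label{restr}
\mu^\pi|_{\V\times\B}\in\cD,\qquad \mu^\pi|_{\V\times\B}(c)=\cV(x_0,\pi).
\end{equation}

The last assumption is Condition 2 of \cite{PZ25}.

\begin{condition}[Slater condition]\label{c3}
Some $\hat\mu\in\cD$ satisfies $\hat\mu(c_j)<d_j$ for $j=1,\dots,J$.
\end{condition}

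\section{Main results}\label{s5}

\subsection{Duality results}

For $\mu\in\mathcal M^{<\infty}(\V\times\B)$, $W\in\mathbb B(\V)$ and $\g\in\RR^J_+$, the two Lagrangians and the dual functional are
\begin{align*}
L_1(\mu,\g)&:=\lambda_\g\cdot\mu(c)-\g\cdot d,\qquad\qquad h(\g):=\inf_{\mu\in\cD}L_1(\mu,\g),\\
L_2(\mu,W,\g)&:=W(x_0)-\g\cdot d+\int_{\V\times\B}\Big[\lambda_\g\cdot c(x,b)+\int_\V W(y)Q(dy|x,b)-W(x)\Big]\mu(dx\times db).
\end{align*}
In expressions involving $L_2$, the variables $\mu$, $W$ and $\g$ range over the three sets just named. The following statement is Theorem 3 of \cite{PZ25}.

\begin{theorem}\label{T1}
Let Conditions \ref{c1}--\ref{c3} hold.
\begin{itemize}
\item[(a)] For each $\g\in\RR^J_+$, the function $W_\g|_\V$ is bounded, nonnegative and lower semicontinuous. It maximizes $W(x_0)$ over all $W\in\mathbb B(\V)$ satisfying (\ref{sub}) with $\Y=\V$.
\item[(b)] For each $\g\in\RR^J_+$,
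$$h(\g)=W_\g(x_0)-\g\cdot d=\max_W\inf_\mu L_2(\mu,W,\g),$$
and $h$ attains its maximum on $\RR^J_+$.
\item[(c)] If $\g^*$ maximizes $h$, then $(W_{\g^*}|_\V,\g^*)$ solves the dual program, that is, it maximizes $\inf_\mu L_2(\mu,W,\g)$.
\item[(d)] $\inf_\mu\sup_{W,\g}L_2(\mu,W,\g)=\sup_{W,\g}\inf_\mu L_2(\mu,W,\g)$.
\end{itemize}
\end{theorem}

\subsection{$(J+1)$-mixed optimal strategies}

The next statement is Theorem 4 of \cite{PZ25}, without the assumption $\V=\X$. The set called $\F$ there is our $\F_{\g^*}$, since $\beta(b)W_\g(\tau(x,b))=\int_\V W_\g(y)Q(dy|x,b)$ by (\ref{off}).

\begin{theorem}\label{T2}
Let Conditions \ref{c1}--\ref{c3} hold, and let $\g^*$ be any maximizer of $h$. Then there are $f^1,\dots,f^{J+1}\in\F_{\g^*}$, not necessarily distinct, and a mixture $\pi^*\in\Pi$ of them with weights $\gamma_1,\dots,\gamma_{J+1}\in(0,1]$, such that $\pi^*$ is optimal in (\ref{P}). The measure $\mu^{\pi^*}|_{\V\times\B}$ solves the primal convex program (\ref{CP}), the relaxed problem and the second convex program. Moreover,
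$$\cV_0(x_0,\pi^*)=h(\g^*),\qquad \cV_j(x_0,\pi^*)=d_j\ \mbox{ whenever }g^*_j>0.$$
\end{theorem}

This justifies the procedure of \cite{PZ25}: compute $h$ by dynamic programming, maximize it, and mix members of $\F_{\g^*}$ so that the constraints and complementary slackness hold.

Theorem \ref{T2} follows from two lemmas on the sets
$$\mathbf S:=\{v(x_0,u):u\in\U\}\cap\RR^{J+1},\qquad \K:=\operatorname{conv}\mathbf S+\RR_+^{J+1}\subseteq\RR_+^{J+1}.$$
A minimizing sequence in (\ref{bell}) has $v_0<\infty$, so its whole cost vector is finite by Lemma \ref{weak}. Therefore
\begin{equation}\label{supp}
\min_{z\in\K}\lambda_\g\cdot z=W_\g(x_0),\qquad\g\in\RR^J_+.
\end{equation}

\begin{lemma}\label{closed}
The set $\K$ is closed. If $\g^*$ maximizes $W_\g(x_0)-\g\cdot d$ over $\RR^J_+$, and $h^*$ is the maximal value, then $(h^*,d)\in\K$.
\end{lemma}

\begin{lemma}\label{cycle}
Let $\g\in\RR^J_+$, and let $z$ be an extreme point of $\K$ with $\lambda_\g\cdot z=W_\g(x_0)$. Then $z=\cV(x_0,f)$ for some $f\in\F_\g$.
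\end{lemma}

\section{Illustrative example: a single repair}\label{s6}

In this example $\V\ne\X$, and all $J+1$ strategies in Theorem \ref{T2} are needed.

\begin{example}
A machine is broken (state $1$) or working (state $0$), and there are $J+1$ ways to repair it. Let $\X=\{0,1\}$, $\A=\{0,\dots,J\}$, $\phi(x,t)=x$, $l\equiv0$, $x_0=1$ and $\alpha=1$. For $j=1,\dots,J$, put
$$C^g_0(x)=3x,\quad C^I_0(x,a)=1+\II\{a=0\},\quad C^g_j\equiv0,\quad C^I_j(x,a)=\II\{a=j\},\quad d_j=\frac1{J+1}.$$
\end{example}

Conditions \ref{c1} and \ref{c2} hold, $\V=\{1\}$, and the strategy that never repairs verifies Condition \ref{c3}. With $m:=\min\{1,g_1,\dots,g_J\}$, equation (\ref{bell}) gives $W_\g(1)=1+m$. Hence $h(\g)\le1+m/(J+1)$, and $\g^*=\bar1$ is a maximizer. The set $\F_{\g^*}$ has $J+1$ members, given by $f^a(1)=(0,a)$, $a\in\A$. Giving weight $\gamma_a\ge0$ to $f^a$ results in the objective $1+\gamma_0$ and the constraints $\gamma_j\le1/(J+1)$, $j\ge1$. So the only optimal choice is $\gamma_0=\dots=\gamma_J=1/(J+1)$.

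\section{Proofs of the statements}\label{s7}

\pf{Lemma \ref{weak}} Take $\Gamma=\Y$ in (\ref{char}). Since $Q(\Y|y,b)\le\beta(b)\le c_0(y,b)/\kappa$, we get
$$\mu(\Y\times\B)\le1+\mu(c_0)/\kappa<\infty.$$
As $c$ is bounded, $\mu(c)$ is finite. Now integrate (\ref{sub}) with respect to $\mu$. By (\ref{char}), the last term integrates to $\mu(W)-W(x)$, and the finite number $\mu(W)$ cancels. \done

\pf{Lemma \ref{dp}} (a) Let $(x_n,b_n)\to(x,b)$ in $\X\times\B$ with $\beta(b)>0$. Apply Condition \ref{c1} to $\psi(y):=\min\{1,\rho(y,\tau(x,b))\}$, $\psi(\Delta):=0$. This gives $\beta(b_n)\psi(\tau(x_n,b_n))\to0$, so $\tau(x_n,b_n)\to\tau(x,b)$. Hence $y_i$ is a continuous function of $(x,u)$ on the open set $\{p_i>0\}$. The nonnegative term $p_ic_j(y_i,b_{i+1})$ is lower semicontinuous on this set and zero outside it, so it is lower semicontinuous everywhere. The same then holds for the sum $v_j$.

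(b) Put $\widetilde W(x):=\min_u\lambda_\g\cdot v(x,u)\ge0$. By Proposition \ref{sel}, this function is lower semicontinuous, and there is a measurable minimizer $x\mapsto u(x)$. Taking $\theta=\infty$ in the first action shows that $\widetilde W$ is bounded.

Use (\ref{split}) with $n=1$ and minimize over the tail first. We obtain
$$\widetilde W(x)=\min_{b\in\B}\big\{\lambda_\g\cdot c(x,b)+\beta(b)\widetilde W(\tau(x,b))\big\},$$
where the minimum is attained by the first action of any minimizing sequence. By (\ref{split}) again, if $u$ is minimizing at $x$ and $p_i>0$, then its tail $(b_{i+1},b_{i+2},\dots)$ is minimizing at $y_i$; otherwise a better tail would improve $u$.

It remains to check that $\widetilde W=W_\g$. Action sequences are strategies, so $W_\g\le\widetilde W$. Conversely, suppose $\lambda_\g\cdot\cV(x,\pi)<\infty$. Lemma \ref{weak}, with $\Y=\X$, $W=\widetilde W$ and $\mu=\mu^\pi_x|_{\X\times\B}$, gives $\widetilde W(x)\le\lambda_\g\cdot\cV(x,\pi)$.

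(c) For existence, let $f(x)$ be the first action of $u(x)$, with $f(\Delta)$ arbitrary. Along the path of any $\g$-conserving $f$,
$$W_\g(x)=\sum_{i=1}^np_{i-1}\lambda_\g\cdot c(y_{i-1},f(y_{i-1}))+p_nW_\g(y_n).$$
Drop the last term and let $n\to\infty$. This gives $W_\g(x)\ge\lambda_\g\cdot\cV(x,f)$, and hence equality. \done

\pf{Theorem \ref{T1}(a)--(c)} Fix $\g$. The regularity of $W_\g$ is part of Lemma \ref{dp}(b). Call $W\in\mathbb B(\V)$ admissible if it satisfies (\ref{sub}) with $\Y=\V$. By Lemma \ref{weak},
$$W(x_0)\le\lambda_\g\cdot\mu(c)\quad\mbox{for all admissible $W$ and all }\mu\in\cD.$$
The function $W=W_\g|_\V$ is admissible by (\ref{bell}) and (\ref{off}). For $f\in\F_\g$, the measure $\mu=\mu^f|_{\V\times\B}$ belongs to $\cD$ and gives equality, by Lemma \ref{dp}(c) and (\ref{restr}). This proves both (a) and the formula $h(\g)=W_\g(x_0)-\g\cdot d$.

If $W$ is admissible, then $\inf_\mu L_2(\mu,W,\g)=W(x_0)-\g\cdot d$, attained at $\mu=0$. If not, large multiples of a Dirac measure show that this infimum is $-\infty$. So the second equality in (b), as well as (c), follows from (a).

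Finally, $h$ is an infimum of affine functions, so it is upper semicontinuous. Also, $h(\g)\le\hat\mu(c_0)-\sum_jg_j(d_j-\hat\mu(c_j))$. By Condition \ref{c3}, the set $\{\g\in\RR_+^J:h(\g)\ge h(0)\}$ is therefore compact, and $h$ attains its maximum. \done

\pf{Lemma \ref{closed}} Let $z^n\in\K$ and $z^n\to z$. By Proposition \ref{conv}(b), $z^n$ dominates a convex combination $\sum_{k=1}^{J+2}\gamma^n_kv(x_0,u^{k,n})$. By compactness, we may assume that $\gamma^n_k\to\gamma_k$ and $u^{k,n}\to u^k$ for each $k$. Discard the terms with $\gamma_k=0$, which are nonnegative. Lemma \ref{dp}(a) gives
$$z\ge\sum_{k:\,\gamma_k>0}\gamma_kv(x_0,u^k).$$
The vectors on the right are thus finite, and their weights sum to one. Hence $z\in\K$.

Suppose $(h^*,d)\notin\K$. By Proposition \ref{conv}(a), $\lambda\cdot(h^*,d)<\inf_{z\in\K}\lambda\cdot z$ for some $\lambda$. Here $\lambda\ge0$, because $\K+\RR^{J+1}_+=\K$. Since $\K\subseteq\RR_+^{J+1}$, increasing $\lambda_0$ does not decrease the infimum, so a small increase keeps the inequality strict. After rescaling, we may thus take $\lambda=\lambda_\g$ with $\g\in\RR^J_+$. By (\ref{supp}), $h^*<W_\g(x_0)-\g\cdot d$, which contradicts the definition of $h^*$. \done

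\pf{Lemma \ref{cycle}} Write $z=z'+e$ with $z'\in\operatorname{conv}\mathbf S$ and $e\ge0$. Then $z\pm e\in\K$, so extremality gives $e=0$, and then $z\in\mathbf S$. Thus $z=v(x_0,u)$ for a sequence $u$ attaining the first minimum in (\ref{bell}).

Let $I:=\{i\ge0:p_i>0\}$. For $i\in I$, the action $b_{i+1}$ is $\g$-conserving at $y_i$, by Lemma \ref{dp}(b). If $i\in I$ and $y_i\notin\V$, then both $b_{i+1}$ and $f^*(y_i)$ have $\theta=\infty$, by (\ref{off}). So we may assume that $b_{i+1}=f^*(y_i)$ in this case, without changing the path or its cost.

Take any member of $\F_\g$ and redefine it on the countable set $\{y_i:i\in I\}$, by assigning to each of these states the action that $u$ uses on its first visit there. The resulting mapping $f$ is measurable and belongs to $\F_\g$. We show that $\cV(x_0,f)=z$.

If the states $y_i$, $i\in I$, are distinct, then $f(y_i)=b_{i+1}$ for all $i\in I$, and we are done. Otherwise, let $n\in I$ be the first index such that $y_n=y_m$ for some $m<n$. Then $f$ uses $b_1,\dots,b_m$ and afterwards repeats the cycle $b_{m+1},\dots,b_n$ forever. Put $r:=p_n/p_m\in(0,1]$ and
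$$s:=\sum_{i=1}^mp_{i-1}c(y_{i-1},b_i),\qquad w:=\sum_{i=m+1}^np_{i-1}c(y_{i-1},b_i),\qquad q:=p_m\,v\big(y_n,(b_{n+1},b_{n+2},\dots)\big).$$
By (\ref{split}), $z=s+w+rq$, so these three vectors are finite. Deleting the cycle from $u$, or running through it twice, gives sequences with the cost vectors
$$z^-=s+q,\qquad z^+=s+(1+r)w+r^2q.$$
Both belong to $\mathbf S$, and
$$z=\frac r{1+r}\,z^-+\frac1{1+r}\,z^+.$$
Since $z$ is extreme, $z=z^-$, that is, $w=(1-r)q$. By (\ref{kappa}), $w_0\ge\kappa p_n>0$, so $r<1$. Therefore
$$\cV(x_0,f)=s+\sum_{k\ge0}r^kw=s+q=z,$$
as required. \done

\pf{Theorem \ref{T2}} Put $h^*:=h(\g^*)$ and $\mathbf H:=\{z\in\RR^{J+1}:\lambda_{\g^*}\cdot z=W_{\g^*}(x_0)\}$. By Theorem \ref{T1}(b) and Lemma \ref{closed}, the set $\K\cap\mathbf H$ is closed and convex and contains $(h^*,d)$. By (\ref{supp}), the hyperplane $\mathbf H$ supports $\K$, so the extreme points of $\K\cap\mathbf H$ are extreme in $\K$. Since $\dim\mathbf H=J$, parts (c) and (b) of Proposition \ref{conv} provide such extreme points $z^1,\dots,z^{J+1}$ and a convex combination
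$$z:=\sum_{k=1}^{J+1}\gamma_kz^k\le(h^*,d).$$
If fewer points suffice, we repeat one of them and split its weight, so that all $\gamma_k>0$. Both sides of the inequality lie in $\mathbf H$. Hence $z_0=h^*$, and $z_j=d_j$ whenever $g^*_j>0$. By Lemma \ref{cycle}, $z^k=\cV(x_0,f^k)$ with $f^k\in\F_{\g^*}$.

To construct the mixture, let $\eta$ be a value of the history $H_i$, ending in the state $x$. Put $\nu_k(\eta):=\gamma_k\PP^{f^k}_{x_0}(H_i=\eta)$ and $\nu(\eta):=\sum_k\nu_k(\eta)$. Define
$$\pi^*_{i+1}(\cdot|\eta):=\sum_k\frac{\nu_k(\eta)}{\nu(\eta)}\,\delta_{f^k(x)}\ \mbox{ if }\nu(\eta)>0,\qquad \pi^*_{i+1}(\cdot|\eta):=\delta_{f^*(x)}\ \mbox{ otherwise}.$$
Under each $f^k$, the law of $H_i$ has finite support, because only the time of entering $\Delta$ is random. So these kernels are measurable, and by induction on $i$ the law of $H_i$ under $\pi^*$ is $\nu$. Thus $\PP^{\pi^*}_{x_0}=\sum_k\gamma_k\PP^{f^k}_{x_0}$ and $\cV(x_0,\pi^*)=z$. Since $\pi^*$ uses $f^*$ on $\V^c$, it belongs to $\Pi$. By (\ref{restr}), $\mu^*:=\mu^{\pi^*}|_{\V\times\B}$ is feasible in (\ref{CP}), with $\mu^*(c_0)=h^*$.

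Finally, if $\pi$ is feasible in (\ref{P}) and $\mu$ is feasible in (\ref{CP}), then
$$\cV_0(x_0,\pi)\ge\lambda_{\g^*}\cdot\cV(x_0,\pi)-\g^*\cdot d\ge W_{\g^*}(x_0)-\g^*\cdot d=h^*,\qquad \mu(c_0)\ge L_1(\mu,\g^*)\ge h^*.$$
So $\pi^*$ and $\mu^*$ are optimal. As noted below (\ref{CP}), $\mu^*$ then solves the other two programs as well. \done

\pf{Theorem \ref{T1}(d)} The measure $\mu^*$ just constructed is finite and feasible in (\ref{CP}). By (\ref{char}), for all $W$ and $\g$,
$$L_2(\mu^*,W,\g)=L_1(\mu^*,\g)\le\mu^*(c_0)=h^*.$$
Hence $\inf_\mu\sup_{W,\g}L_2\le h^*$, and $h^*=\sup_{W,\g}\inf_\mu L_2$ by part (b). The inequality $\inf\sup\ge\sup\inf$ holds for every function. \done

\begin{thebibliography}{99}
\bibitem{BS} Bertsekas, D.P. and Shreve, S.E. (1978). \textit{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, New York.

\bibitem{DHP} Dufour, F., Horiguchi, M. and Piunovskiy, A. (2012). The expected total cost criterion for Markov decision processes under constraints: a convex analytic approach. \textit{Adv. Appl. Probab.} \textbf{44}, 774--793.

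\bibitem{DP} Dufour, F. and Prieto-Rumeau, T. (2025). Absorbing Markov decision processes: geometric properties and sufficiency of finite mixtures of deterministic policies. arXiv:2512.17511.

\bibitem{EM} Ehrenfeucht, A. and Mycielski, J. (1979). Positional strategies for mean payoff games. \textit{Internat. J. Game Theory} \textbf{8}, 109--113.

\bibitem{FR} Feinberg, E.A. and Rothblum, U.G. (2012). Splitting randomized stationary policies in total-reward Markov decision processes. \textit{Math. Oper. Res.} \textbf{37}, 129--153.

\bibitem{FS} Feinberg, E.A. and Shwartz, A. (1996). Constrained discounted dynamic programming. \textit{Math. Oper. Res.} \textbf{21}, 922--945.

\bibitem{GPS} Gaitsgory, V., Parkinson, A. and Shvartsman, I. (2017). Linear programming formulations of deterministic infinite horizon optimal control problems in discrete time. arXiv:1702.00857.

\bibitem{Kuhn} Kuhn, H.W. (1953). Extensive games and the problem of information. In \textit{Contributions to the Theory of Games II}, 193--216. Princeton University Press, Princeton.

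\bibitem{LJC} L\'opez-Caro, \'A., Jonsson, A. and Calvo-Fullana, M. (2026). A convex analytic theory for nonstationary constrained Markov decision processes with Borel spaces. arXiv:2612.38091.

\bibitem{MR} Main, J.C.A. and Randour, M. (2025). Mixing any cocktail with limited ingredients: on the structure of payoff sets in multi-objective POMDPs and its impact on randomised strategies. arXiv:2502.18296.

\bibitem{P22} Piunovskiy, A. (2022). Duality in optimal impulse control. \textit{J. Math. Anal. Appl.} \textbf{509}, 125942.

\bibitem{PZ21} Piunovskiy, A. and Zhang, Y. (2021). Aggregated occupation measures and linear programming approach to constrained impulse control problems. \textit{J. Math. Anal. Appl.} \textbf{499}, 125070.

\bibitem{PZ24} Piunovskiy, A. and Zhang, Y. (2024). Extreme occupation measures in Markov decision processes with an absorbing state. \textit{SIAM J. Control Optim.} \textbf{62}, 65--90.

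\bibitem{PZ25} Piunovskiy, A. and Zhang, Y. (2025). Primal-dual programs for the constrained optimal impulse control: discounted model. arXiv:2504.18387.

\bibitem{R} Rockafellar, R.T. (1970). \textit{Convex Analysis}. Princeton University Press, Princeton.
\end{thebibliography}

\end{document}
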